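# A SHORT PROOF OF ANSARI'S EXISTENCE THEOREMS FOR VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ansari gave an existence theorem for vector equilibrium problems with a moving cone, in which the bifunction is the sum of a monotone hemicontinuous term and a term continuous in its first argument. Under his convexity, continuity and coercivity assumptions, we derive it from one inequality along a segment and one covering lemma. The only result quoted is Brouwer's theorem for a simplex. The same lemma gives his existence theorem without monotonicity.

**KEY WORDS.** Vector Equilibrium Problems, Moving Cones, Monotone Bifunctions, Brouwer's Theorem, Vector Variational Inequalities.

**AMS classification.** 49J40, 90C33, 47H10

## 1. INTRODUCTION

Let $X$ and $Y$ be real topological vector spaces. To every point $z$ of a nonempty convex set $K\subseteq X$ attach a convex cone $C(z)\subset Y$ with $0\in C(z)\neq Y$. Given $f:K\times K\to Y$, the *Vector Equilibrium Problem* asks for a point $y\in K$ satisfying

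$$f(y,x)\notin \operatorname{int}C(y),\qquad \forall x\in K. \tag{1.1}$$

Two familiar instances are the following.

(i) If $f(z,x)=\langle T(z),x-z\rangle$, where $T$ takes values in the space $L(X,Y)$ of continuous linear operators, then (1.1) is a vector variational inequality, a problem going back to Giannessi [9].

(ii) If $Y=\mathbf R$ and $C(z)=\mathbf R_-$, then (1.1) reads $f(y,x)\ge0$, the scalar problem studied by Blum and Oettli [4].

Ansari [1] gave two existence theorems for (1.1). Both assume that $z\mapsto Y\setminus\operatorname{int}C(z)$ has a closed graph and that $f$ is coercive with respect to a compact convex set $D$. In the first, $f(\cdot,x)$ is continuous and convexity is imposed through an auxiliary bifunction. The second, which is the main one, treats $f=g+h$. There both terms satisfy a convexity condition in the second argument, $g$ is monotone and hemicontinuous, and $g(x,\cdot)$ and $h(\cdot,x)$ are continuous.

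The customary proof of such a result solves a dual problem by Fan's KKM lemma [8], shows that the dual and original problems are equivalent, and passes from compact subsets to $K$; see [1, 4] and, for a fixed cone, [11]. Abstract monotonicity conditions are treated in [2, 3], with [2] relying on a set-valued fixed point theorem of Park. The closest model for our argument is Tarafdar's direct proof [13] for scalar monotone variational inequalities on a compact set.

The proof below solves no auxiliary equilibrium problem and needs no equivalence lemma. It rests on one observation: if $x$ shows that $z$ is not a solution, then some point *of the segment* $[z,x]$ does so for a whole neighbourhood of $z$. A segment stays in every convex set containing its ends, so this handles the discontinuity of $g$ and the noncompactness of $K$ together.

The ingredients are classical, and we claim only the shorter route. The estimate along a segment is Minty's device [12], as adapted to sums in [1, 4]. Lemma 1 is a known type of fixed point statement, which we prove in full by Browder's partition of unity [6]. The enlargement of $D$ by finitely many points appears in Lassonde [10] and in [1], and a condition of the form (ii) of that lemma appears in Ding and Tan [7].

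Sect. 2 contains the definitions and the covering lemma. Both theorems are proved in Sect. 3, and Sect. 4 specializes the second to variational inequalities.

## 2. PRELIMINARIES

We write $a\ge_z b$ for $a-b\in C(z)$, and $a>_z b$ for $a-b\in\operatorname{int}C(z)$. Such inequalities can be added and multiplied by positive numbers. Since $C(z)+\operatorname{int}C(z)\subseteq\operatorname{int}C(z)$, the relations $a\ge_z b>_z0$ imply $a>_z0$. Since $C(z)\ne Y$, the relation $0>_z0$ is false. We put

$$P:=\bigcap_{z\in K}C(z),\qquad W(z):=Y\setminus\operatorname{int}C(z).$$

**Definition 1.** A map $q:K\to Y$ is a *$P$-function* if $q(\sum_i\lambda_ix_i)-\sum_i\lambda_iq(x_i)\in P$ for every finite convex combination of points $x_i\in K$. Equivalently, $q(\sum_i\lambda_ix_i)\ge_z\sum_i\lambda_iq(x_i)$ for every $z\in K$.

**Definition 2.** A map $g:K\times K\to Y$ is *hemicontinuous* if, for all $x,z\in K$ and every neighbourhood $N$ of $0$ in $Y$,

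$$g(tx+(1-t)z,\,x)\in g(z,x)+N+C(z)\qquad\text{for all small } t>0.$$

This holds whenever $g(tx+(1-t)z,x)\to g(z,x)$ as $t\searrow0$, which is how hemicontinuity is used in [1]. For $Y=\mathbf R$ and $C(z)=\mathbf R_-$, it is ordinary upper semicontinuity at $t=0$. See also Remark 4.

**Remark 1.** The upper semicontinuity of $W$ assumed in [1] means that the graph of $W$ is closed in $K\times Y$. In that case $\{z\in K:q(z)>_z0\}$ is open in $K$ for every continuous $q:K\to Y$, being the preimage of the complement of the graph under $z\mapsto(z,q(z))$.

We use **Brouwer's theorem** [5] in this form: every continuous map of the simplex $\Delta=\{\lambda\in\mathbf R^n_+:\sum_i\lambda_i=1\}$ into itself has a fixed point.

**Lemma 1.** Let $D\subseteq K$ be nonempty, compact and convex, and let $U(w)$, $w\in K$, be open subsets of $K$. Suppose that

(i) every $z\in D$ lies in $U(w)$ for some $w\in K$;

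(ii) every $z\in K\setminus D$ lies in $U(w)$ for some $w\in\operatorname{conv}(D\cup\{z\})$.

Then some $z\in K$ belongs to $\operatorname{conv}\{w\in K:z\in U(w)\}$.

**Proof.** By (i), there is a finite set $F\subseteq K$ such that the sets $U(w)$, $w\in F$, cover $D$. The set $B:=\operatorname{conv}(D\cup F)$ is compact, as the image of $[0,1]\times D\times\operatorname{conv}F$ under $(t,a,b)\mapsto ta+(1-t)b$. By the choice of $F$ and by (ii), the sets $U(w)$, $w\in B$, cover $B$. Hence $B\subseteq U(w_1)\cup\dots\cup U(w_n)$ for some $w_1,\dots,w_n\in B$.

For $\lambda\in\Delta$ put $z(\lambda):=\sum_i\lambda_iw_i\in B$. The open sets $\{\lambda:z(\lambda)\in U(w_i)\}$ cover $\Delta$. A partition of unity $(\varphi_1,\dots,\varphi_n)$ subordinate to them is a continuous map of $\Delta$ into itself, so it has a fixed point $\lambda$. Whenever $\lambda_i=\varphi_i(\lambda)>0$, we have $z(\lambda)\in U(w_i)$. Thus $z(\lambda)$ is the required point. □

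## 3. EXISTENCE RESULTS

Both theorems use the following hypotheses.

1° Each $C(z)$ is a convex cone with $0\in C(z)\neq Y$, and the graph of $W$ is closed in $K\times Y$.

2° $D\subseteq K$ is nonempty, compact and convex, and each $z\in K\setminus D$ admits a point $x\in D$ with $f(z,x)>_z0$.

We begin with the case without monotonicity.

**Theorem 1** ([1, Theorem 1]). Assume 1° and 2°, and let $f(\cdot,x)$ be continuous for every $x\in K$. Suppose that $p:K\times K\to Y$ satisfies, for all $x,z\in K$:

(a) $p(z,x)>_zf(z,x)$;

(b) $\{w\in K:p(z,w)>_z0\}$ is convex;

(c) $p(z,z)\notin\operatorname{int}C(z)$.

Then (1.1) has a solution in $D$.

**Proof.** The sets $U(w):=\{z\in K:f(z,w)>_z0\}$ are open by Remark 1. If $D$ contains no solution, they satisfy (i) of Lemma 1, and 2° gives (ii). So some $z$ is a convex combination of points $w$ with $f(z,w)>_z0$. By (a) and (b), $p(z,z)>_z0$, contrary to (c). □

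We come to the main theorem.

**Theorem 2** ([1, Theorem 2]). Let $f=g+h$, where $g,h:K\times K\to Y$. Assume 1°, 2° and, for all $x,z\in K$:

3° $g(z,z)=h(z,z)=0$, and $g(z,\cdot)$ and $h(z,\cdot)$ are $P$-functions;

4° $g(z,x)+g(x,z)\in C(z)\cap C(x)$ (monotonicity);

5° $g(x,\cdot)$ and $h(\cdot,x)$ are continuous, and $g$ is hemicontinuous in the sense of Definition 2.

Then (1.1) has a solution in $D$.

**Proof.** By 5° and Remark 1, the sets

$$U(w):=\{z\in K:\ h(z,w)-g(w,z)>_z0\},\qquad w\in K,$$

are open in $K$. We claim that

$$f(z,x)>_z0\quad\Longrightarrow\quad z\in U(w)\ \text{ for some } w\in[z,x]. \tag{3.1}$$

Let $w=tx+(1-t)z$ with $0<t<1$. By 3°,

$$h(z,w)\ge_z t\,h(z,x),\qquad 0=g(w,w)\ge_z t\,g(w,x)+(1-t)\,g(w,z),$$

and therefore

$$\frac{1-t}{t}\,\big[h(z,w)-g(w,z)\big]\ \ge_z\ g(w,x)+(1-t)\,h(z,x). \tag{3.2}$$

Take a neighbourhood $N$ of $0$ with $f(z,x)+N+N\subseteq\operatorname{int}C(z)$. For small $t$ we have $-t\,h(z,x)\in N$, so hemicontinuity places the right side of (3.2) in $f(z,x)+N+N+C(z)\subseteq\operatorname{int}C(z)$. This proves (3.1).

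Suppose that $D$ contains no solution. Then (3.1) gives condition (i) of Lemma 1, and (3.1) with 2° gives condition (ii). Hence there is a convex combination $z=\sum_i\lambda_iw_i$ with $z\in U(w_i)$ for all $i$. By 3° and then 4°,

$$0=f(z,z)\ \ge_z\ \sum_i\lambda_i f(z,w_i)\ \ge_z\ \sum_i\lambda_i\big[h(z,w_i)-g(w_i,z)\big]\ >_z\ 0,$$

which is impossible. □

The following remarks compare these statements with [1]. They are not used in the proofs.

**Remark 2.** In [1], the space $X$ is Hausdorff, the cones are closed and pointed, and Theorem 2 also requires $\operatorname{int}P\neq\emptyset$. Of these conditions we keep only $C(z)\ne Y$, which follows from pointedness under the tacit assumption $Y\neq\{0\}$.

Any proof of Theorem 2 must have the strength of Brouwer's theorem. Given a continuous $\varphi:\Delta\to\Delta$, take $K=D=\Delta$, $Y=\mathbf R$, $C(z)=\mathbf R_-$, $g=0$ and $h(z,x)=\langle z-\varphi(z),x-z\rangle$. Testing a solution $y$ with $x=\varphi(y)$ gives $\varphi(y)=y$.

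**Remark 3.** The proof above also closes a gap in the original one. Lemma 3 of [1] asserts that some $y\in D$ lies outside $U(x)$ for all $x\in K$. Its proof checks the KKM property only for points of $D$ and makes no use of coercivity, so it covers only $x\in D$. Without coercivity the assertion fails: take $K=Y=\mathbf R$, $C(z)=\mathbf R_-$, $D=\{0\}$, $g=0$ and $h(z,x)=x-z$. With coercivity, it follows from Theorem 2 and 4°.

**Remark 4.** In [1], hemicontinuity is worded as upper semicontinuity of $t\mapsto g(tx+(1-t)z,x)$ at $0$. This cannot be read in the closed graph sense used there for point-to-set maps, because Theorem 2 would then be false.

To see this, let $K=D=[0,1]$, $Y=\ell^\infty$, $C(z)=-\ell^\infty_+$ and $e=(1,1,\dots)$. Put $h=0$ and $g(z,x)=(x-z)T(z)$, where

$$T(0)=-e,\qquad T(z)=\big(1+\min\{1,nz\}\big)_{n\ge1}\quad\text{for } z>0.$$

The map $T$ is nondecreasing, so all hypotheses other than hemicontinuity hold. The closed graph condition is clear for $x=z$, and also for $z>0$, where $T$ is continuous. For $z=0<x$, the vector $g(tx,x)$ tends coordinatewise to $xe$ as $t\searrow0$, while its norm tends to $2x$. It therefore has no cluster point, and the closed graph condition holds here too. Yet there is no solution, since $g(0,1)=-e$ and $g(z,0)=-zT(z)$, for $z>0$, are interior points of $-\ell^\infty_+$.

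## 4. STRONGLY NONLINEAR VECTOR VARIATIONAL INEQUALITIES

As in [1], Theorem 2 applies to a difference of two operators $T,A:K\to L(X,Y)$.

**Corollary 1.** Assume 1° and 2° for $f(z,x)=\langle T(z)-A(z),x-z\rangle$. Suppose that, for all $x,z\in K$:

(a) $\langle T(x)-T(z),x-z\rangle\in-\big(C(x)\cap C(z)\big)$;

(b) $\langle T(tx+(1-t)z),x-z\rangle\to\langle T(z),x-z\rangle$ as $t\searrow0$;

(c) $u\mapsto\langle A(u),x-u\rangle$ is continuous on $K$.

Then some $y\in D$ satisfies

$$\langle T(y)-A(y),x-y\rangle\notin\operatorname{int}C(y),\qquad\forall x\in K.$$

**Proof.** Put $g(z,x)=\langle T(z),x-z\rangle$ and $h(z,x)=-\langle A(z),x-z\rangle$. Both vanish on the diagonal and are continuous and affine in $x$, so 3° holds. Condition (a) is 4°, while (b) and (c) supply the rest of 5°. Theorem 2 applies. □

The sign in (a) is the one required by 4°, and is opposite to that printed in [1, Definition 4]. For $Y=\mathbf R$ and $C(z)=\mathbf R_-$, condition (a) is the usual monotonicity of $T$, and we recover [1, Corollary 2], where $A$ and the pairing are assumed continuous.
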